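\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\smax}{s_{\max}}

\begin{document}
\title[EXTREME EIGENVALUES OF RANDOM QUATERNION MATRICES]{A SHORT PROOF OF THE
STRONG LIMIT THEOREM FOR EXTREME EIGENVALUES OF QUATERNION WIGNER MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bai and Yin (1988) characterized the real Wigner matrices with iid entries whose
normalized largest eigenvalue converges almost surely to a finite constant.
Yin, Bai and Hu (2013) extended the characterization to quaternion self-dual
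Hermitian matrices. We give a short proof of their theorem in its full
generality. For the upper bound, we dominate the matrix by a diagonal matrix,
built one row at a time so that every Schur complement equals one. Two
telescoping sums then give the sharp constant under a finite fourth moment. The
proof uses no enumeration of graphs, no comparison with Gaussian matrices and no
semicircle law.
\end{abstract}
\maketitle

\section{Introduction}

Random Hermitian matrices entered physics through Wigner's proposal to model the
energy levels of a heavy nucleus by their eigenvalues. Dyson \cite{dyson} showed
that the symmetries of the system lead to three kinds of entries: real, complex
and quaternion. This paper concerns the third kind, which contains the other two.
We first recall the algebra that is needed.

A quaternion is an expression $q=a+b\mathbf i+c\mathbf j+d\mathbf k$ with real
coefficients, where $\mathbf i^2=\mathbf j^2=\mathbf k^2=\mathbf{ijk}=-1$. Its
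real part, conjugate and norm are
$$\Re q=a,\qquad \bar q=a-b\mathbf i-c\mathbf j-d\mathbf k,\qquad
|q|=(a^2+b^2+c^2+d^2)^{1/2}.$$
Although multiplication is not commutative, $|pq|=|p||q|$ and $\Re(pq)=\Re(qp)$.
A quaternion matrix $A$ is \emph{self-dual Hermitian}, or Hermitian for short, if
it equals its conjugate transpose $A^*$. Its diagonal entries are then real. We
put $\tr A=\sum_j\Re A_{jj}$ for every square matrix, so that $\tr AB=\tr BA$.

\begin{remark}
An $n\times n$ Hermitian quaternion matrix has the form
$A=U\,{\rm diag}(s_1,\dots,s_n)\,U^*$ with $U$ unitary and $s_j$ real
(see \cite{zhang}). Its $2n\times2n$ complex representation has the same
eigenvalues, each taken twice, so we may work with $A$ itself. Functions of $A$
and the order $A\le B$ are defined as usual. The largest eigenvalue is
$\smax(A)=\max_{|z|=1}z^*Az$, and it cannot increase on passing to a principal
submatrix.
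\end{remark}

For a Wigner matrix whose entries have variance $\sigma^2/n$, the semicircle law
\cite{wigner} places all but $o(n)$ of the eigenvalues in $[-2\sigma,2\sigma]$;
the quaternion case is in \cite{ybh-sc}. It gives no upper bound for the largest
one. F\"uredi and Koml\'os \cite{fk} obtained such a bound for bounded entries by
counting closed walks. Bai and Yin \cite{by} found the necessary and sufficient
conditions for almost sure convergence in the real case, and Yin, Bai and Hu
\cite{ybh} found them in the quaternion case. Both proofs truncate and recenter
the entries, and then classify the graphs that contribute to a moment of order
larger than $\log n$. The upper bound can also be reached through local
semicircle laws (see \cite{ly}) or by comparison with Gaussian matrices
\cite{bvh,brvh,tropp}. The recent comparison theorem of Tropp \cite{tropp} gives
the sharp constant very quickly for bounded entries. That route rests on Stahl's
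theorem on the trace exponential and on the Gaussian bound. Because of a
logarithmic factor, it also needs a separate treatment of the large entries when
only four moments exist.

The work closest to ours concerns sample covariance matrices. Srivastava and
Vershynin \cite{sv} randomized the barrier method of Batson, Spielman and
Srivastava \cite{bss}, which follows the trace of a resolvent at a moving real
point under rank one updates. Chafa\"{\i} and Tikhomirov \cite{ct} refined the
method to obtain the exact edges of the spectrum, with convergence in
probability. They left open whether it can be adapted to symmetric matrices. We
borrow their \emph{regularity shift}, in a form close to that of Webb and
Lynch-Davies \cite{wl}: take the least shift that restores a bound on the
Frobenius norm of the resolvent, and pay for it by the drop in the trace.

We add two devices, which we have not found in earlier work on this problem.
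First, whenever a row is added, we choose the new diagonal entry so that the
Schur complement is exactly one. Positive definiteness is then automatic, and no
random denominator has to be estimated. Second, we telescope the trace of the
squared resolvent as well. This controls third powers of the resolvent, which is
what almost sure convergence requires under a fourth moment. Beyond a first
course in probability, the proof quotes only the inequalities of Doob,
Burkholder and Rosenthal.

\section{Main theorem}

Throughout the paper, $\{x_{jk}:1\le j<k\}$ are iid quaternion random variables
and $\{x_{jj}:j\ge1\}$ are iid real random variables. The two families are
independent, and $x_{kj}=\bar x_{jk}$. As in \cite{by}, the matrices are the
corners of this one infinite array:
$$\bH_n=(x_{jk})_{j,k\le n},\qquad \bQ_n=\bH_n/\sqrt n .$$
We write $t^+=\max(t,0)$. The following is Theorem 2.1 of \cite{ybh}.

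\begin{thm}\label{th1}
Let $\xi$ be a real number. Then $\smax(\bQ_n)\to\xi$ almost surely if and only
if
\begin{enumerate}
\item[(i)] $\E(x_{11}^+)^2<\infty$;
\item[(ii)] $\E x_{12}$ is real and $\E x_{12}\le0$;
\item[(iii)] $\xi=2\sigma$, where $\sigma=(\E|x_{12}-\E x_{12}|^2)^{1/2}$;
\item[(iv)] $\E|x_{12}|^4<\infty$.
\end{enumerate}
\end{thm}

Applying it to both $\bH_n$ and $-\bH_n$ gives the two-sided statement, Theorem
2.2 of \cite{ybh}.

\begin{thm}\label{th2}
Let $\xi_1,\xi_2$ be real numbers. The largest and smallest eigenvalues of
$\bQ_n$ converge almost surely to $\xi_1$ and $\xi_2$, respectively, if and only
if $\E x_{11}^2<\infty$, $\E x_{12}=0$, $\E|x_{12}|^4<\infty$ and
$\xi_1=-\xi_2=2(\E|x_{12}|^2)^{1/2}$.
\end{thm}

Nothing is assumed about the dependence among the four real components of
$x_{12}$. In particular, real symmetric and complex Hermitian matrices are
included.

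\section{Sufficiency of Conditions of Theorem \ref{th1}}

Let $\bH_n^\circ$ denote $\bH_n$ with its diagonal replaced by zero. When $n$ is
fixed, we write $\tau(A)=n^{-1}\tr A$ for a matrix $A$ of \emph{any} order. The
number $\eps\in(0,1)$ is fixed, and $C$ denotes constants that depend only on
$\eps$ and on the law of the off-diagonal entries.

\subsection{A fact from matrix theory}

We use the Schur complement formula in the following form.

\begin{lemma}\label{schur}
Let $A>0$ and $R=A^{-1}$. For a column vector $w$ and a real number $d$, put
$$B=\begin{pmatrix}A&-w\\-w^*&d+w^*Rw\end{pmatrix},\qquad
v=\begin{pmatrix}Rw\\1\end{pmatrix}.$$
Then $B>0$ if and only if $d>0$, and in that case
\begin{equation}\label{inv}
B^{-1}=\begin{pmatrix}R&0\\0&0\end{pmatrix}+\frac{vv^*}{d}.
\end{equation}
\end{lemma}

\begin{proof}
The vector $Bv$ has last entry $d$ and all other entries zero. Thus $d=v^*Bv$ is
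positive if $B>0$. If $d>0$, multiplication by $B$ verifies \eqref{inv}. The
right side of \eqref{inv} is nonnegative definite, so $B>0$.
\end{proof}

\subsection{Some auxiliary lemmas}

Write $\|X\|_p=(\E|X|^p)^{1/p}$. Burkholder's inequality \cite{burk}, followed by
the triangle inequality in $L^2$, gives
\begin{equation}\label{burk}
\Big\|\sum_jX_j\Big\|_4^2\le C\sum_j\|X_j\|_4^2
\end{equation}
for real martingale differences $X_j$. It extends to quaternion martingale
differences by taking components. Rosenthal's inequality \cite{ros} states that
independent centered real variables satisfy
\begin{equation}\label{ros}
\E\Big|\sum_jX_j\Big|^3\le C\Big(\sum_j\E X_j^2\Big)^{3/2}+C\sum_j\E|X_j|^3 .
\end{equation}
Both constants are absolute. The next lemma is a quaternion version of a standard
estimate for quadratic forms (compare Lemma B.26 in \cite{bs}).

\begin{lemma}\label{quad}
Let $x$ be a quaternion random variable with $\E x=0$, $\E|x|^2=1$ and
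$\E|x|^4<\infty$, and put $\kappa_n=\E\min(|x|^6,n^3)$. Let $y_1,\dots,y_m$ be
independent, each distributed as $x$ or as $\bar x$, and let $w$ be the column
with entries $y_j/\sqrt n$. For a nonrandom $m\times m$ matrix $A\ge0$, the
variable $Z=w^*Aw-\tau(A)$ satisfies
\begin{gather}
\E Z=0,\qquad \E Z^2\le C\,\frac{\tau(A^2)}n,\label{q2}\\
\P\Big(Z>\eps,\ \max_j|y_j|^2\le n\Big)\le
C\Big(\frac{\tau(A^2)}n\Big)^{3/2}+C\,\frac{\kappa_n\tau(A^3)}{n^2},\label{q3}
\end{gather}
where $C$ depends only on $\eps$ and $\E|x|^4$.
\end{lemma}

\begin{proof}
We have $nZ=U+V$, where
$$U=\sum_jA_{jj}(|y_j|^2-1),\qquad
V=2\sum_j\Re\Big(\bar y_j\sum_{i<j}A_{ji}y_i\Big).$$
Both are sums of martingale differences. By independence and two applications of
\eqref{burk},
$$\|V\|_4^2\le C\sum_j\Big\|\sum_{i<j}A_{ji}y_i\Big\|_4^2
\le C\sum_{i<j}|A_{ji}|^2\le C\tr A^2 .$$
Also $\E U^2\le C\sum_jA_{jj}^2\le C\tr A^2$. This proves \eqref{q2}.

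Put $\eta_j=\min(|y_j|^2,n)$ and $U'=\sum_jA_{jj}(\eta_j-\E\eta_j)$. Since
$A_{jj}\ge0$ and $\E\eta_j\le1$, we have $U\le U'$ when $\max_j|y_j|^2\le n$. The
spectral theorem and Jensen's inequality give $(A_{jj})^3\le(A^3)_{jj}$, so
\eqref{ros} yields
$$\E|U'|^3\le C(\tr A^2)^{3/2}+C\kappa_n\tr A^3 .$$
Now \eqref{q3} follows from Markov's inequality for $|U'+V|^3$, since
$\|V\|_3\le\|V\|_4$.
\end{proof}

Condition (i) puts no restriction on the negative part of the diagonal. As in
\cite{ybh}, we deal with it by discarding indices. One lemma will serve for both
directions of the theorem.

\begin{lemma}\label{diag}
Let $c\in[0,\infty]$. If $\liminf\smax(\bH_n^\circ)/\sqrt n\ge c$ a.s., then
$\liminf\smax(\bQ_n)\ge c$ a.s. The same holds with $\limsup$ in both places.
\end{lemma}

\begin{proof}
Take $K$ with $p=\P(|x_{11}|\le K)>0$. Let $j_1<j_2<\cdots$ be the indices with
$|x_{jj}|\le K$, and let $r_n$ be the number of them up to $n$. Almost surely
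$r_n/n\to p$, and $r_n$ passes through every positive integer. Conditioning on
the diagonal shows that the array $(x_{j_rj_s})_{r<s}$ has the same law as
$(x_{rs})_{r<s}$. Hence the hypothesis applies to the zero-diagonal matrices
$\widetilde{\bH}_r^\circ$ built from it. Passing to a principal submatrix gives
$$\smax(\bH_n)\ge\smax(\widetilde{\bH}_{r_n}^\circ)-K .$$
This proves the claim with $c\sqrt p$ in place of $c$. Let $K\to\infty$.
\end{proof}

Assume now that (i)--(iv) hold, and put $\mu=\E x_{12}\le0$. With $J$ the matrix
of ones, $\E\bH_n^\circ=\mu(J-I)\le|\mu|I$. Therefore
$$\smax(\bH_n)\le\smax(\bH_n^\circ-\E\bH_n^\circ)+|\mu|+\max_{j\le n}x_{jj}^+ .$$
The last term is $o(\sqrt n)$ a.s.\ by (i) and the Borel--Cantelli lemma. In view
of Lemma \ref{diag}, it remains to show that almost surely
\begin{equation}\label{goal}
\liminf\frac{\smax(\bH_n^\circ)}{\sqrt n}\ge2\sigma,\qquad
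\limsup\frac{\smax(\bH_n^\circ-\E\bH_n^\circ)}{\sqrt n}\le2\sigma .
\end{equation}
If $\sigma=0$, both hold because $\smax(\bH_n^\circ)\ge0$ and
$\bH_n^\circ=\E\bH_n^\circ$. Otherwise we rescale so that $\sigma=1$.

\subsection{The proof of sufficiency of Theorem \ref{th1}}

We prove one estimate at fixed $n\ge2$ for each half of \eqref{goal}. In both,
$W=\bH_n^\circ/\sqrt n$. The first uses the familiar self-consistent equation for
the resolvent (see Chapter 2 of \cite{bs}), at a real point where that equation
has no real solution.

\begin{lemma}\label{lower}
If $\E|x_{12}|^4<\infty$ and $\sigma=1$, then
$$\P\big(\smax(W)\le2-2\eps\big)\le Cn^{-1/2}.$$
\end{lemma}

\begin{proof}
Put $b=2-\eps$. Let $W^{(k)}$ be $W$ without its $k$th row and column, and let
$u_k$ be the $k$th column of $W$ without its $k$th entry. Set
$A_k=(bI-W^{(k)})^{-1}$ if $\smax(W^{(k)})\le2-2\eps$, and $A_k=0$ otherwise.
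Then $0\le A_k\le I/\eps$, and $A_k$ is independent of $u_k$. With $h=\E u_k$ and
$w=u_k-h$, we have $|h|\le|\E x_{12}|$ and
$$u_k^*A_ku_k\ge w^*A_kw+2\Re(h^*A_kw),\qquad
\E|h^*A_kw|^2=\frac{\E|A_kh|^2}n\le\frac Cn .$$
By \eqref{q2}, the variable $\Delta_k=(\tau(A_k)-u_k^*A_ku_k)^+$ therefore
satisfies $\E\Delta_k\le Cn^{-1/2}$.

Suppose that $\smax(W)\le2-2\eps$. Put $G=(bI-W)^{-1}$ and $g=\tau(G)$, so that
$0<G\le I/\eps$. Apply Lemma \ref{schur} to $bI-W$, with the index $k$ placed
last. The rank one term in \eqref{inv} is at most $G$, so its trace is at most
$1/\eps$. Thus $g\le\tau(A_k)+1/(\eps n)$, and
$$\frac1{G_{kk}}=b-u_k^*A_ku_k\le b-g+\frac1{\eps n}+\Delta_k .$$
Multiply by $G_{kk}$, average over $k$, and use $g(b-g)\le b^2/4$. This gives
$$1-\frac{b^2}4\le\frac1{\eps^2n}+\frac1{\eps n}\sum_{k=1}^n\Delta_k .$$
The left side is a positive constant, and the right side has mean at most
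$Cn^{-1/2}$. Markov's inequality completes the proof.
\end{proof}

The second estimate takes the place of the moment method.

\begin{lemma}\label{upper}
Suppose that $\E x_{12}=0$, $\E|x_{12}|^2=1$ and $\E|x_{12}|^4<\infty$, and put
$\kappa_n=\E\min(|x_{12}|^6,n^3)$. Then
$$\P\big(\smax(W)>2+5\eps\big)\le C\Big(\frac1{\sqrt n}+\frac{\kappa_n}n\Big).$$
\end{lemma}

\begin{proof}
\emph{Step 1. A diagonal matrix above $W$.}
Let $w_k$ be the column with entries $x_{jk}/\sqrt n$, $j<k$. Starting from the
empty matrix $M_0$, we construct $k\times k$ matrices $M_k>0$ for $k\le n$;
traces and quadratic forms of empty matrices are zero. Given $M_{k-1}$, put
$$\delta_k=\frac{1+\eps}n+t_k,\qquad R_k=(M_{k-1}+\delta_kI)^{-1},$$
where $t_k$ is the least nonnegative number for which $\tau(R_k^2)\le1/\eps$. By
continuity, equality holds whenever $t_k>0$. Thus
\begin{equation}\label{cap}
\tau(R_k^2)\le1/\eps,\qquad t_k\,\tau(R_k^2)=t_k/\eps .
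\end{equation}
Define
$$M_k=\begin{pmatrix}M_{k-1}+\delta_kI&-w_k\\-w_k^*&1+w_k^*R_kw_k\end{pmatrix},$$
which is positive definite by Lemma \ref{schur}. Off the diagonal, $M_n$ agrees
with $-W$. So $W\le W+M_n$, the latter matrix is diagonal, and
\begin{equation}\label{cert}
\smax(W)\le\max_{k\le n}\Big(1+w_k^*R_kw_k+\sum_{j=k+1}^n\delta_j\Big).
\end{equation}
We shall bound the second term by about $k/n$ and the third by about $1-k/n$.
Note that $R_k$ depends only on $w_1,\dots,w_{k-1}$. Conditionally on these
columns, Lemma \ref{quad} therefore applies to $w_k$ and any power of $R_k$. All
expectations below are finite, because $0\le R_k\le nI$.

Let $G_k=M_k^{-1}$. The matrices $G_{k-1}\ge R_k$ commute, and their difference
is $\delta_kG_{k-1}R_k$. Hence
$$G_{k-1}\ge R_k+\delta_kR_k^2,\qquad G_{k-1}^2\ge R_k^2+2\delta_kR_k^3 .$$
Take the trace of \eqref{inv}, with $d=1$, and the trace of its square. Together
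with the last display, this gives
\begin{align}
\tau(G_k)&=\tau(R_k)+\frac{1+w_k^*R_k^2w_k}n\notag\\
&\le\tau(G_{k-1})-\delta_k\tau(R_k^2)+\frac{1+w_k^*R_k^2w_k}n,\label{one}\\
\tau(G_k^2)&\le\tau(G_{k-1}^2)-2\delta_k\tau(R_k^3)
+\frac{2w_k^*R_k^3w_k+(1+w_k^*R_k^2w_k)^2}n.\label{two}
\end{align}

\emph{Step 2. Summing \eqref{one}.}
The variables $Y_k=w_k^*R_k^2w_k-\tau(R_k^2)$ are martingale differences. Since
$\tau(R_k^4)/n\le\tau(R_k^2)^2\le\eps^{-2}$, we have $\E Y_k^2\le C$ by
\eqref{q2}. By \eqref{cap},
$\delta_k\tau(R_k^2)\ge\tau(R_k^2)/n+t_k/\eps$, so \eqref{one} telescopes to
$$\tau(G_k)+\frac1\eps\sum_{j\le k}t_j\le\frac kn+\frac1n\sum_{j\le k}Y_j .$$
Doob's maximal inequality gives
$$\P\Big(\max_{k\le n}\sum_{j\le k}Y_j>\eps n\Big)
\le\frac1{\eps^2n^2}\sum_{j\le n}\E Y_j^2\le\frac Cn .$$
Since $0\le\tau(R_k)\le\tau(G_k)$, outside this event we have
\begin{equation}\label{good1}
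\tau(R_k)\le\frac kn+\eps\quad\text{for all }k\le n,\qquad
\sum_{j\le n}t_j\le\eps(1+\eps)\le2\eps .
\end{equation}

\emph{Step 3. Summing \eqref{two}.}
We have $\E\,w_k^*R_k^3w_k=\E\tau(R_k^3)$ and
$$\E(1+w_k^*R_k^2w_k)^2=\E(1+\tau(R_k^2))^2+\E Y_k^2\le C .$$
As $\delta_k\ge(1+\eps)/n$, taking expectations in \eqref{two} gives
$$\E\tau(G_k^2)\le\E\tau(G_{k-1}^2)-\frac{2\eps}n\E\tau(R_k^3)+\frac Cn .$$
Summing over $k$ and using $\tau(G_n^2)\ge0$, we obtain
$\sum_{k\le n}\E\tau(R_k^3)\le Cn$. By \eqref{q3} and \eqref{cap}, the statement
\begin{equation}\label{good2}
w_k^*R_kw_k\le\tau(R_k)+\eps\quad\text{for all }k\le n
\end{equation}
therefore fails with probability at most
$$n^2\,\P(|x_{12}|^2>n)
+C\sum_{k\le n}\Big(\frac1{n^{3/2}}+\frac{\kappa_n\E\tau(R_k^3)}{n^2}\Big)
\le C\Big(\frac1{\sqrt n}+\frac{\kappa_n}n\Big).$$
Here we used $n^3\P(|x_{12}|^2>n)\le\kappa_n$.

When \eqref{good1} and \eqref{good2} both hold, the $k$th term in \eqref{cert}
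is at most
\[
1+\Big(\frac kn+2\eps\Big)+(1+\eps)\frac{n-k}n+2\eps\le2+5\eps .\qedhere
\]
\end{proof}

We can now prove \eqref{goal} with $\sigma=1$. Fix $\rho>1$ and put
$n_l=\lceil\rho^l\rceil$. For every $y\ge0$, summing two geometric series gives
$$\sum_l\frac{\min(y^3,n_l^3)}{n_l}
=\sum_{l:\,n_l\le y}n_l^2+y^3\sum_{l:\,n_l>y}\frac1{n_l}\le C_\rho\,y^2 .$$
Take $y=|x_{12}-\mu|^2$ and integrate. By (iv), the bound of Lemma \ref{upper},
applied to the centered entries, is summable along $(n_l)$. So is the bound of
Lemma \ref{lower}, and the Borel--Cantelli lemma applies to both. Next,
$\smax(\bH_n^\circ)$ and $\smax(\bH_n^\circ-\E\bH_n^\circ)$ are nondecreasing in
$n$, and $n_{l+1}/n_l\to\rho$. Hence, almost surely, the lower limit in
\eqref{goal} is at least $(2-2\eps)/\sqrt\rho$, and the upper limit is at most
$(2+5\eps)\sqrt\rho$. Letting $\eps\downarrow0$ and $\rho\downarrow1$ along
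sequences proves \eqref{goal}, and with it the sufficiency.

\section{Necessity of Conditions of Theorem \ref{th1}}

Suppose that $\smax(\bQ_n)\to\xi$ a.s., with $\xi$ finite. By Lemma \ref{diag},
the following statement is then false:
\begin{equation}\label{blow}
\limsup\smax(\bH_n^\circ)/\sqrt n=\infty\quad\text{a.s.}
\end{equation}
The tests below are those of \cite{by,ybh}: a diagonal entry, a $2\times2$
submatrix, and a constant or slowly rotating vector. Lemma \ref{diag} shortens
the last two, and the three imaginary components of the mean are treated at once.

\subsection{Necessity of condition (i)}
If $\E(x_{11}^+)^2=\infty$, then $\sum_n\P(x_{nn}>K\sqrt n)=\infty$ for every
$K>0$. By the second Borel--Cantelli lemma,
$\smax(\bQ_n)\ge x_{nn}/\sqrt n>K$ infinitely often, a.s. This is impossible for
$K>\xi$.

\subsection{Necessity of condition (iv)}
For $j<n$, the principal submatrix of $\bH_n^\circ$ with indices $j,n$ has
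eigenvalues $\pm|x_{jn}|$. Thus $\smax(\bH_n^\circ)\ge|x_{jn}|$. If
$\E|x_{12}|^4=\infty$, then for every $K>0$
$$\sum_n\sum_{j<n}\P(|x_{jn}|>K\sqrt n)=\sum_n(n-1)\P(|x_{12}|^2>K^2n)=\infty .$$
These events are independent, so almost surely infinitely many of them occur.
Only finitely many belong to each $n$, and we obtain \eqref{blow}, a
contradiction.

\subsection{Necessity of condition (ii)}
By (iv), the mean and variance of $x_{12}$ exist. Write
$\E x_{12}=a+\beta\iota$, where $a$ is real, $\beta\ge0$, and $\iota$ is a
quaternion with $\Re\iota=0$ and $|\iota|=1$. Then $\iota^2=-1$, and the unit
quaternions $e^{\iota t}=\cos t+\iota\sin t$ commute with $\E x_{12}$. Fix a real
$\theta$, and let $z$ have entries $z_j=e^{\iota\theta j/n}$, so that $|z|^2=n$.
The quadratic form
$$z^*\bH_n^\circ z=2\sum_{j<k\le n}\Re(\bar z_jx_{jk}z_k)$$
is a sum of independent variables. Its variance is $O(n^2)$, and its mean is
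$$2\sum_{r=1}^{n-1}(n-r)\Big(a\cos\frac{\theta r}n-\beta\sin\frac{\theta r}n\Big).$$
By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely
$$\frac{\smax(\bH_n^\circ)}n\ge\frac{z^*\bH_n^\circ z}{n^2}\longrightarrow
c(\theta):=2\int_0^1(1-t)(a\cos\theta t-\beta\sin\theta t)\,dt .$$
Since \eqref{blow} is false, $c(\theta)\le0$ for every $\theta$. But $c(0)=a$ and
$c(-2\pi)=\beta/\pi$. Hence $a\le0$ and $\beta=0$.

\subsection{Necessity of condition (iii)}
With (i), (ii) and (iv) established, Section 3 shows that
$\smax(\bQ_n)\to2\sigma$ a.s. Therefore $\xi=2\sigma$, and Theorem \ref{th1} is
proved.

\end{document}
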